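# A devil's staircase: The oracle cost of approximate proximity search in growth-restricted metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be an $n$-point metric space in which doubling the radius of a ball multiplies its size by at most $c$. We ask how many distances must be computed to find a $(1+\epsilon)$-approximate nearest neighbor of an arbitrary query, when the distances inside $S$ are known and all other work is free. The bounds for navigating nets and their successors leave the exponent of $c$ undetermined. We determine it for every fixed $\epsilon>0$. Let

$$\theta(\epsilon)=\min\Big\{\theta\ge 2:\ \sum_{m\ge1}2^{-\lfloor m\theta\rfloor}\le\frac{\epsilon}{2+2\epsilon}\Big\}.$$

For almost every $\epsilon$, large $c$, and $n\ge c^{\theta(\epsilon)+1}$, the worst-case complexity of bounded-error algorithms is $\Theta(c^2\log_c n+c^{\theta(\epsilon)})$. Deterministic algorithms lose at most a factor $O(\log c)$ in the second term. For the remaining $\epsilon$, both complexities are as above with exponent $\theta(\epsilon)\pm o(1)$.

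The function $\theta(\epsilon)$ is a devil's staircase: it is continuous, locally constant almost everywhere, and takes each rational value $\ge2$ on an interval. We also find the sharp bound, up to an additive constant, on the doubling dimension in terms of the KR-dimension.

## 1 Introduction

In $(1+\epsilon)$-approximate nearest neighbor search, or $(1+\epsilon)$-NNS, a finite set $S$ in a metric space is given in advance. On receiving a query $q$, we must return a point $s\in S$ with $d(q,s)\le(1+\epsilon)\,d(q,S)$. When the metric is available only as a black box, the basic resource is the number of distances evaluated.

Krauthgamer and Lee [KL04] showed that this number is controlled by the intrinsic dimension of $S$. Their navigating nets use $2^{O(\dim)}\log\Delta+(1/\epsilon)^{O(\dim)}$ evaluations, where $\Delta$ is the aspect ratio. Here $\dim$ may be the doubling dimension of $S$ or its dimension in the sense of Karger and Ruhl [KR02]. They also gave a lower bound exponential in the dimension. The dependence on $\Delta$ has since been removed, so the room for improvement lies in the constants in the exponents.

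We find these constants for the KR-dimension. One might expect a search to cost a whole number of doublings of a radius, and hence an integer power of $c=2^{\dim_{\rm KR}(S)}$. This is false. For instance, the exponent for a $2.5$-approximation is exactly $5/2$, and every real number $\ge2$ is the exponent for some approximation factor.

**1.1 Dimension and distance oracles.** Let $B(x,r)$ be the closed ball of radius $r$ about $x$ in $S$. We say that $S$ has *expansion at most $c$* if $|B(x,2r)|\le c\,|B(x,r)|$ for all $x\in S$ and $r>0$. The base-2 logarithm of the least such $c$ is $\dim_{\rm KR}(S)$. We always take $c\ge2$.

The doubling dimension $\dim(S)$ is the base-2 logarithm of the least $\lambda$ such that $\lambda$ balls of radius $r$ suffice to cover any ball of radius $2r$. A *$u$-net* of a set is a maximal subset whose pairwise distances exceed $u$.

We use the model of [KL04, Section 3]. The algorithm knows the metric on $S$. The query is any point whose distances to $S$ obey the triangle inequality. A *probe* at $s\in S$ returns $d(q,s)$, and the cost is the worst-case number of probes.

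Let $\mathrm{Det}_\epsilon(n,c)$ be the optimal deterministic cost of $(1+\epsilon)$-NNS, maximized over all $S$ with at most $n$ points and expansion at most $c$. Define $\mathrm{Rand}_\epsilon(n,c)$ likewise for randomized algorithms that answer each query correctly with probability at least $2/3$.

**1.2 Our results.** For $\theta\ge2$ and $\epsilon>0$, put

$$\Phi(\theta)=\sum_{m\ge1}2^{-\lfloor m\theta\rfloor},\qquad \bar\epsilon=\frac{\epsilon}{2+2\epsilon},\qquad\text{so that}\quad 1+\epsilon=\frac1{1-2\bar\epsilon}.$$

The function $\Phi$ is right-continuous and decreases strictly from $\Phi(2)=1/3$ to $0$. Thus $\theta(\epsilon)=\min\{\theta\ge2:\Phi(\theta)\le\bar\epsilon\}$ is well defined. The left limit $\Phi(\theta^-)$ exceeds $\Phi(\theta)$ exactly when $\theta$ is rational.

Call $\epsilon$ *regular* if $\epsilon>2$, or if $\Phi(\theta)<\bar\epsilon<\Phi(\theta^-)$ for some rational $\theta>2$. In these two cases $\theta(\epsilon)$ equals $2$ and $\theta$, respectively.

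**Theorem 1.1.** *Fix $\epsilon>0$ and $\gamma>0$, and let $\theta=\theta(\epsilon)$. For all sufficiently large $c$ and all $n\ge c^{\theta+1}$,*

$$\Omega\big(c^2\log_c n+c^{\theta-\gamma}\big)\le \mathrm{Rand}_\epsilon(n,c)\le\mathrm{Det}_\epsilon(n,c)\le O\big(c^2\log_c n+c^{\theta+\gamma}\big).$$

*If $\epsilon$ is regular, then moreover*

$$\mathrm{Rand}_\epsilon(n,c)=\Theta\big(c^2\log_c n+c^{\theta}\big),\qquad \mathrm{Det}_\epsilon(n,c)=O\big(c^2\log_c n+c^{\theta}\log c\big).$$

*The implied constants depend only on $\epsilon$ and, in the first display, on $\gamma$.*

| Exponent $\theta(\epsilon)$ | Range of the approximation factor $1+\epsilon$ |
|---|---|
| $2$ | $[3,\infty)$ |
| $7/3$ | $[127/45,\ 127/43]$ |
| $5/2$ | $[31/13,\ 31/11]$ |
| $8/3$ | $[255/109,\ 255/107]$ |
| $3$ | $[7/5,\ 7/3]$ |
| $7/2$ | $[127/93,\ 127/91]$ |
| $4$ | $[15/13,\ 15/11]$ |

Table 1: Some steps of the staircase.

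**Lemma 1.2.** *The function $\theta(\epsilon)$ is continuous and nonincreasing, with range $[2,\infty)$. It takes each rational value in this range on an interval of positive length. Almost every $\epsilon$ is regular.*

*Proof.* Since $\Phi$ is strictly decreasing, $\theta(\epsilon)=\theta$ when $\bar\epsilon=\Phi(\theta)$. So $\theta(\cdot)$ is monotone and onto, hence continuous. Each rational $\theta>2$ is attained throughout $\Phi(\theta)<\bar\epsilon<\Phi(\theta^-)$, and $2$ is attained for $\epsilon\ge2$.

Each term of $\Phi$ is a step function that decreases to $0$. Hence the jumps of $\Phi$ on $(2,\infty)$ add up to $\Phi(2)=1/3$, and the disjoint intervals $(\Phi(\theta),\Phi(\theta^-))$ have full measure in $(0,1/3)$. □

In [KL04], bounds for the KR-dimension are obtained through the inequality $\dim\le4\dim_{\rm KR}$ of [GKL03]. The Appendix gives its sharp form.

**Theorem 1.3.** *Every finite metric $S$ with at least two points satisfies*

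$$\dim(S)\le3\dim_{\rm KR}(S)+\log_2\dim_{\rm KR}(S)+O(1).$$

*There are metrics of arbitrarily large KR-dimension for which equality holds up to an additive constant.*

Theorem 1.1 has three restrictions.

- It counts only probes. The lower bounds hold whatever the space and preprocessing. The matching algorithms use the whole distance matrix of $S$, and we do not claim for them the running time, linear space or updates of navigating nets.
- The growth condition is on $S$ alone. If it holds for $S\cup\{q\}$, even exact search is efficient [KR02], [KL04, Theorem 2.7]. Under our hypothesis exact search can require $\Omega(n)$ probes [KL04, Lemma 3.1].
- We do not know whether deterministic algorithms need the extra factor $\log c$.

**1.3 Related work.** Karger and Ruhl [KR02] introduced the expansion condition and searched by sampling from balls. After [KL04], the bound $2^{O(\dim)}\log n+(1/\epsilon)^{O(\dim)}$ was obtained for the doubling dimension; see [KL05, HM06, CG06]. Lower bounds of $2^{\Omega(\dim)}\log n$ and $(1/\epsilon)^{\Omega(\dim)}$ appear in [KL04] and [HM06]. For $\epsilon<2/5$, the paper [KL05] characterizes by their doubling dimension the spaces that admit polylogarithmic black-box search. These results match only up to constant factors in the exponents.

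Cover trees [BKL06] were stated to answer exact queries in time $O(c^{12}\log n)$. Elkin and Kurlin [EK23] gave a corrected analysis, using the expansion of $S\cup\{q\}$. Arya, Mount, Vigneron and Xia [AMVX26] obtain query time $2^{O(\dim)}(\log n+\epsilon^{-\dim})$, together with space–time tradeoffs. They assume that the ambient space is doubling and that its points may be stored. The factor $2^{O(\dim)}$ again leaves the exponent at a fixed $\epsilon$ open. We know of no earlier determination of this exponent for the KR-dimension.

Several of our tools are borrowed. Discarding candidates by the triangle inequality is the method of Vidal [Vid86], and Kerber and Nigmetov [KN19] analyze a version of it in our cost model. The use of a smallest heavy ball to avoid the aspect ratio follows [KL05, HM06]. Our lower bound for the logarithmic term adapts the tree in [KL04, Lemma 3.2] by adding heavy centers. The Appendix uses the standard random covering argument and the standard inner-product example for set cover.

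Staircases of this kind are well known in dynamics, as rotation numbers of piecewise affine contractions. Laurent and Nogueira [LN21] describe them, and the periodic orbits, by Hecke–Mahler series. Lemmas 1.2 and 1.5 are elementary facts of that type, and we claim no novelty for them. Our contribution is that such a staircase is the exact exponent of a search problem.

**1.4 Techniques.** All our upper bounds come from the following volume comparison.

**Lemma 1.4.** *Let $Y\subseteq S$ be nonempty with diameter at most $D$. Suppose that $|B(y,D+r)|\le\kappa\,|B(y,r)|$ for all $y\in Y$, and let $U=\bigcup_{y\in Y}B(y,r)$.*

1. *For each $y\in Y$, a uniform point of $U$ lies in $B(y,r)$ with probability at least $1/\kappa$.*
2. *Some set of at most $1+\kappa\ln|Y|$ points meets all the balls $B(y,r)$.*
3. *If these balls are disjoint, then $|Y|\le\kappa$.*

*Proof.* For every $y\in Y$ we have $U\subseteq B(y,D+r)$. This gives (1), and (3) follows. For (2), take $\lfloor\kappa\ln|Y|\rfloor+1$ independent samples and apply a union bound. □

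By (3), a $u$-net of a set of diameter $D$ has at most $c^{\lceil\log_2(1+2D/u)\rceil}$ points.

*A simplified case: the exponent $5/2$.* Suppose that the remaining candidates have diameter $31$. For a candidate $y$, write $V(r)=|B(y,r)|$. Hitting $B(y,5)$ by sampling costs about $V(36)/V(5)$ probes, and hitting $B(y,9)$ costs about $V(40)/V(9)$. The growth condition bounds each ratio separately only by $c^3$. However,

$$\frac{V(36)}{V(5)}\cdot\frac{V(40)}{V(9)}=\frac{V(36)}{V(9)}\cdot\frac{V(40)}{V(5)}\le c^2\cdot c^3 .$$

So one of the two costs is at most $c^{5/2}$. The reason is the cycle $5\mapsto(31+5)/4=9\mapsto(31+9)/8=5$. Every rational exponent has such a cycle.

**Lemma 1.5.** *Let $\theta=P/Q\ge2$ be in lowest terms. For $j\in\mathbb Z$ define*

$$r_j=\sum_{m\ge1}2^{\lceil (j-mP)/Q\rceil-1}.$$

*This sequence is strictly increasing and satisfies*

$$r_{j+Q}=2r_j\ \ (j\in\mathbb Z),\qquad r_{j+P}=1+r_j\ \ (1\le j\le Q),\qquad r_Q=\Phi(\theta).$$

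*If $\theta>2$, then also $r_{Q+1}=\Phi(\theta^-)$.*

*Proof.* Passing from $j$ to $j+1$ increases exactly the terms with $Q\mid j-mP$, and such terms exist by coprimality. Passing to $j+Q$ doubles every term. Shifting $m$ gives $r_{j+P}=r_j+2^{\lceil j/Q\rceil-1}$. Finally, the $m$-th terms of $r_Q$ and $r_{Q+1}$ are $2^{-\lfloor mP/Q\rfloor}$ and $2^{-\lfloor (mP-1)/Q\rfloor}$. □

The same radii give the lower bound. We build a space with about $c^\theta$ possible targets. Each target owns private mass at distances $r_1,\dots,r_Q$. The growth condition then demands more mass at distances $r_{Q+1},r_{Q+2},\dots$. This mass is shared between targets, and is placed so that probing it reveals nothing. Thus the algorithm gets within $r_Q$ of the target, while the adversary keeps a cheaper algorithm at distance $r_{Q+1}$. These two numbers are the ends of one step of the staircase.

## 2 The search algorithm

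In this section we prove the upper bounds. Section 2.1 finds a rough answer, and Section 2.2 refines it.

**Theorem 2.1.** *Fix a rational $\theta\ge2$ and an $\epsilon$ with $\bar\epsilon>\Phi(\theta)$. For $n\ge c\ge2$,*

$$\mathrm{Rand}_\epsilon(n,c)=O(c^2\log_c n+c^\theta),\qquad \mathrm{Det}_\epsilon(n,c)=O(c^2\log_c n+c^\theta\log c).$$

If a probe returns $0$ we stop, so we assume below that all answers are positive.

**2.1 A constant-factor approximation.**

**Lemma 2.2.** *For $n\ge c$, an $8$-approximate nearest neighbor can be found deterministically with $O(c^2\log_c n)$ probes.*

*Proof.* Call $x\in S$ *live* if $|d(x,s)-d(q,s)|\le d(q,s)/8$ for every probed $s$. We probe only live points. A probed point ceases to be live, and we continue until no live point remains. At that time a nearest neighbor $a$ is not live, so some probed $s$ satisfies

$$d(q,s)/8<|d(a,s)-d(q,s)|\le d(q,a).$$

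Hence the best probed point is an $8$-approximation.

For any $v>0$, at most $c^2$ answers lie in $[v,9v/8]$. Indeed, the corresponding points have pairwise distances in $[7v/8,\,81v/64]\subseteq(2u,3u]$, where $u=27v/64$. Lemma 1.4(3) applies with $D=3u$, $r=u$ and $\kappa=c^2$.

We choose the probes in rounds. A round that begins with $m$ live points ends as soon as at most $m/c^2$ are live. There are $O(\log_c n)$ rounds, so it suffices to spend $O(c^2)$ probes on each.

Among the balls that have a live center and contain more than $m/c^2$ live points, choose one of least radius, say $B(s,R)$. Probe $s$ and let $v$ be the answer. If $R<7v/8$, no point of this ball remains live, and we repeat the step. This happens fewer than $c^2$ times in a round.

Otherwise $v\le8R/7$, and we finish the round by probing arbitrary live points. They lie within $9v/8$ of $s$, so their answers are at most $17v/8<3R$. An answer below $4R/9$ leaves a live set of diameter less than $R$. By the minimality of $R$, this ends the round. All other answers lie in $[4R/9,3R]$, which is covered by $17$ intervals of ratio $9/8$. So there are at most $17c^2$ of them. □

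**2.2 Refining the answer.** Write $\theta=P/Q$ in lowest terms and take the radii of Lemma 1.5.

**Lemma 2.3.** *For every $y\in S$ and $D>0$ there is $j\in\{1,\dots,Q\}$ such that $|B(y,D+Dr_j)|\le c^\theta\,|B(y,Dr_j)|$.*

*Proof.* Let $g(j)=\log_c|B(y,Dr_j)|$. Since $r_{j+Q}=2r_j$, we have $g(j+Q)-g(j)\le1$. Rearranging terms,

$$\sum_{j=1}^{Q}\big(g(j+P)-g(j)\big)=\sum_{j=1}^{P}\big(g(j+Q)-g(j)\big)\le P .$$

Some term on the left is at most $P/Q$, and $r_{j+P}=1+r_j$ for that term. □

*Proof of Theorem 2.1.* Let $\varphi=\Phi(\theta)\le1/3$ and $\alpha=1/(1-2\varphi)<1+\epsilon$. Fix $\eta\in(0,1)$ and an integer $L$ such that

$$(1+\eta)^2(\alpha+\eta)\le1+\epsilon,\qquad 16\,(2/3)^L\le\eta .$$

Let $\delta=d(q,S)$. Lemma 2.2 gives a probed point $p$ whose answer $v$ lies in $[\delta,8\delta]$. Let $Y$ be an $(\eta v/8)$-net of $B(p,2v)$, so that $\ln|Y|=O(\log c)$. This ball contains a nearest neighbor, and therefore some $y^*\in Y$ has $d(q,y^*)\le(1+\eta)\delta$.

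*The algorithm.* We try each of the $O(1)$ values $t=(1+\eta)^i v/8$ with $i\ge0$ and $t\le4v$. For a given $t$, define

$$w_0=2v,\qquad D_\ell=2w_\ell+2t,\qquad w_{\ell+1}=\varphi D_\ell ,$$

and perform stages $\ell=0,\dots,L-1$. At the start of stage $\ell$, let $C_\ell$ consist of the points $y\in Y$ such that

- $|d(y,s)-d(q,s)|\le t$ for every probed $s$, and
- some probed point is within $w_\ell$ of $y$.

The diameter of $C_\ell$ is at most $D_\ell$. To see this, take $y,y'\in C_\ell$ and a probed $s$ with $d(y,s)\le w_\ell$. Then $d(q,s)\le w_\ell+t$, and so $d(y',s)\le w_\ell+2t$.

Partition $C_\ell$ into at most $Q$ classes according to the index $j$ given by Lemma 2.3 with $D=D_\ell$. Lemma 1.4 applies to class $j$ with $\kappa=c^\theta$ and

$$r=D_\ell r_j\le D_\ell r_Q=w_{\ell+1}.$$

For each class, the deterministic algorithm probes the set in Lemma 1.4(2). The randomized algorithm instead probes $\lceil c^\theta\ln(3L)\rceil$ independent uniform points of $U$. At the end we return the best probed point. The number of probes is as claimed.

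*The analysis.* One of the values $t$ lies in $[(1+\eta)\delta,(1+\eta)^2\delta]$. For this $t$, the point $y^*$ always satisfies the first condition above, and $y^*\in C_0$ because $p$ was probed.

If $y^*\in C_\ell$, then stage $\ell$ probes a point within $w_{\ell+1}$ of $y^*$. This is certain for the deterministic algorithm, and fails with probability at most $1/(3L)$ for the randomized one. So with probability at least $2/3$, or with certainty in the deterministic case, we probe a point within $w_L$ of $y^*$.

Since $w_0\le16t$ and $2\varphi\le2/3$,

$$w_L\le16\,(2/3)^L\,t+\frac{2\varphi}{1-2\varphi}\,t\le(\alpha-1+\eta)\,t .$$

The distance from that point to $q$ is at most $t+w_L\le(\alpha+\eta)(1+\eta)^2\delta\le(1+\epsilon)\delta$. □

## 3 Lower bounds

The main result of this section is the converse to Theorem 2.1.

**Theorem 3.1.** *Fix a rational $\theta>2$. For every sufficiently large $c$ there is a set $S$ with expansion at most $c$ and $|S|\le c^{\theta+1}$ that has the following property. Whenever $\bar\epsilon<\Phi(\theta^-)$, every randomized $(1+\epsilon)$-NNS algorithm for $S$ needs $\Omega(c^\theta)$ probes.*

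We describe a query by its distance function $f=d(q,\cdot)$. A positive function $f$ is a valid query exactly when

$$|f(x)-f(y)|\le d(x,y)\le f(x)+f(y)\quad\text{for all }x,y. \tag{3.1}$$

It is convenient to give the points positive integer weights $\mu$, and to measure expansion by the weights of balls. The weights can be removed as follows. Replace each point $x$ by $\mu(x)$ evenly spaced points on a very short segment, keeping the distances between different segments unchanged.

If $2r$ is below the original minimum distance, then balls of radii $r$ and $2r$ stay in one segment, where the expansion is at most $3$. Otherwise both balls are unions of whole segments. So a weighted expansion of at most $c$ becomes an ordinary expansion of at most $\max\{c,3\}$. Any finite family of functions satisfying (3.1) remains valid when extended to be constant on sufficiently short segments. We may therefore work with weighted spaces.

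**3.1 The data set.** Write $\theta=P/Q$ in lowest terms, take the radii of Lemma 1.5, and let $b\ge2$ be an integer. Put

$$w=r_{Q+1}=\Phi(\theta^-)\le\tfrac13,\qquad \delta=\tfrac12-w .$$

Let $T$ be a rooted tree with $b^P$ leaves, whose internal nodes lie on levels $Q+1,\dots,P$. The root is on level $P$. A node on level $h>Q+1$ has $b$ children on level $h-1$, and a node on level $Q+1$ has $b^{Q+1}$ leaves as children. Thus a node on level $h$ has $b^h$ leaves below it.

Give a node on level $h$ *height* $r_h$, and give the leaves height $0$. The length of an edge is the difference of the heights of its ends. Let $d_T$ be the resulting tree metric.

Let $I=\{0,\dots,Q\}$ be a set of *types*. Put $\rho_0=0$ and $\rho_i=r_i$ for $i\ge1$. For $i\ne j$ let $d_I(i,j)=\max\{\rho_i,\rho_j\}$, which defines an ultrametric on $I$.

Our points are the pairs $z=(v,i)\in T\times I$, and they are of two kinds.

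- If $v$ is a leaf, then $z$ is a *tip*, of weight $b^i$. The set $\{v\}\times I$ is a *leg*, and $(v,0)$ is its *target*.
- If $v$ is on level $h$, then $z$ is a *hub*, of weight $b^h$.

Define $G(v,i)=\mathrm{height}(v)+\rho_i$. Let $H=G$ on hubs and $H=G+2w$ on tips. Note that $H\ge w$ everywhere. Finally, set

$$d_0\big((v,i),(v',j)\big)=d_T(v,v')+d_I(i,j),$$

$$\sigma(z,z')=2\delta+G(z)+G(z')+\begin{cases}2w&\text{if $z$ and $z'$ are both tips,}\\0&\text{otherwise,}\end{cases}$$

and let $d=\min\{d_0,\sigma\}$.

**Lemma 3.2.** *The function $d$ is a metric, and $H$ is $1$-Lipschitz with respect to it.*

*Proof.* Clearly $G$ is $1$-Lipschitz for the metric $d_0$. So is $H$, because changing the height of a leaf from $0$ to $2w$ leaves it at difference $w$ from the height of its parent.

For fixed $z''$, the function $\sigma(\cdot,z'')$ is either $G$ or $H$ plus a constant. Hence

$$\sigma(z,z'')\le d_0(z,z')+\sigma(z',z'').$$

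We also have $\sigma(z,z'')\le\sigma(z,z')+\sigma(z',z'')$. This is immediate unless $z$ and $z''$ are both tips. In that case the right side equals $4\delta+G(z)+G(z'')+2H(z')$, and $H(z')\ge w$. Together with symmetry and the triangle inequality for $d_0$, these inequalities give the triangle inequality for $d$. Distinct points have positive distance because $\delta>0$.

It remains to check that $H(z)-H(z')\le\sigma(z,z')$. If $z$ is a hub, or if both points are tips, then already $H(z)\le\sigma(z,z')$. If $z$ is a tip and $z'$ is a hub, then $G(z')\ge w$, and so

$$H(z)-H(z')=G(z)+2w-G(z')\le G(z)+G(z')\le\sigma(z,z').\qquad\square$$

**3.2 Bounding the expansion.** Let $K=(Q+1)(2P+4)$.

**Lemma 3.3.** *The total weight is at most $Kb^{P+Q}$, and the expansion is at most $Kb^Q$.*

*Proof.* The tips of type $j$ have total weight $b^{P+j}$. The hubs of a given level and type have total weight $b^P$. This gives the first claim.

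Define $A(R)=b^j$, where $j\ge1$ is the largest index with $r_j\le R$, and let $A(R)=1$ if $R<r_1$. Since $r_{j+Q}=2r_j$,

$$A(2R)\le b^Q A(R). \tag{3.2}$$

*Upper bound for tips.* We show that every tip $z=(v,i)$ satisfies

$$\mu(B(z,R))\le K\max\{b^i,A(R)\}. \tag{3.3}$$

Each point $z'=(v',j)\ne z$ of this ball belongs to at least one of five sets.

1. *Tips in the leg of $z$ with $d_0(z,z')\le R$.* Here $\rho_j\le R$, so $b^j\le A(R)$. Their total weight is at most $(Q+1)A(R)$.

2. *Hubs with $d_0(z,z')\le R$.* The lowest common ancestor of $v$ and $v'$ has height at most $R$. So $v'$ is in the subtree of the level-$h$ ancestor of $v$, where $h$ is the highest level with $r_h\le R$. The hubs over this subtree weigh at most $P(Q+1)b^h\le P(Q+1)A(R)$.

3. *Tips in other legs with $d_0(z,z')\le R$.* Two leaves whose lowest common ancestor is on level $h$ have distance $2r_h=r_{h+Q}$. Let $h$ be the highest level with $r_{h+Q}\le R$. These tips lie in at most $b^h$ legs, so they weigh at most $(Q+1)b^{h+Q}\le(Q+1)A(R)$.

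4. *Hubs with $\sigma(z,z')\le R$.* If there is one, then $R\ge2\delta+w=1-w\ge2/3$. On the other hand, $r_P=r_{P+Q}/2=(1+r_Q)/2\le2/3$. Hence $A(R)\ge b^P$, and all hubs together weigh at most $P(Q+1)A(R)$.

5. *Tips with $\sigma(z,z')\le R$.* If there is one of type $j$, then $R\ge2\delta+2w+\rho_j=1+\rho_j\ge r_{P+j}$. The last step is Lemma 1.5 when $j\ge1$, and follows from $r_P\le2/3$ when $j=0$. So all tips of type $j$ together weigh $b^{P+j}\le A(R)$. Summing over types gives at most $(Q+1)A(R)$.

Adding these five bounds and the weight of $z$ proves (3.3).

*Lower bound for all points.* Now let $z=(v,i)$ be any point, let $t$ be the height of $v$, and put

$$M=\min\big\{b^P,\ \max\{b^i,A(t+R)\}\big\}.$$

We claim that $B(z,R)$ contains a point of weight at least $M$. Write $A(t+R)=b^j$.

If $j\ge Q+1$, let $u$ be the ancestor of $v$ on level $\min\{j,P\}$, possibly $v$ itself. It exists because, when $v$ is internal, $j$ is at least the level of $v$. Its height is at most $t+R$. So $(u,i)$ lies in $B(z,R)$ and has weight $M$.

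If $j\le Q$, then $t+R<w$, so $z$ is a tip and $t=0$. When $j\le i$, take $z$ itself. When $j>i$, take $(v,j)$, which is within $r_j\le R$ of $z$. This proves the claim.

*Conclusion.* Let $z_0=(v_0,i)$, where $v_0$ is a leaf in the subtree of $v$. Then $B(z,2R)\subseteq B(z_0,2(t+R))$. By (3.3) and (3.2), its weight is at most $Kb^Q\max\{b^i,A(t+R)\}$. Its weight is also at most the total weight, which is at most $Kb^Q\cdot b^P$. Therefore

$$\mu(B(z,2R))\le Kb^Q M\le Kb^Q\,\mu(B(z,R)).\qquad\square$$

**3.3 The queries.** For each target $a$, define

$$f_a(z)=\delta+\min\{H(z),\,d(a,z)\}.$$

**Lemma 3.4.** *Each $f_a$ is a valid query, and $f_a(a)=\delta$. For every $z$ outside the leg of $a$, we have $f_a(z)=\delta+H(z)\ge1/2$.*

*Proof.* By Lemma 3.2, $f_a$ is $1$-Lipschitz. For the second inequality in (3.1), note that $\sigma(a,z)=2\delta+H(z)$ for all $z$. Up to symmetry, there are three ways to choose the two minima, and they give

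$$2\delta+H(z)+H(z')\ge\sigma(z,z')\ge d(z,z'),$$

$$2\delta+H(z)+d(a,z')\ge d(z,a)+d(a,z')\ge d(z,z'),$$

$$2\delta+d(a,z)+d(a,z')\ge d(z,z').$$

Now let $z=(v,i)$ lie outside the leg of $a$. If $z$ is a hub, then $d_0(a,z)\ge\mathrm{height}(v)+\rho_i=H(z)$. If $z$ is a tip, then $d_0(a,z)\ge2w+\rho_i=H(z)$. Also $\sigma(a,z)\ge H(z)$. Hence $f_a(z)=\delta+H(z)\ge\delta+w=1/2$. □

*Proof of Theorem 3.1.* Take $b=\lfloor(c/K)^{1/Q}\rfloor$ and remove the weights. By Lemma 3.3, the resulting set has expansion at most $c$ and at most $Kb^Q\cdot b^P\le c^{\theta+1}$ points. It has $b^P=\Omega(c^\theta)$ legs.

The hypothesis $\bar\epsilon<w$ says that $(1+\epsilon)\delta<1/2$. By Lemma 3.4, every correct answer to $f_a$ lies in the leg of $a$.

Choose $a$ uniformly at random, and consider a deterministic algorithm that makes at most $k$ probes. Run it with each probe at $z$ answered by $\delta+H(z)$. Its probes and its output touch at most $k+1$ legs. If the leg of $a$ is not among them, then the run on $f_a$ is identical and the output is wrong. So the success probability is at most $(k+1)/b^P$.

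Averaging over the random bits gives the same bound for randomized algorithms. Thus $k\ge\frac23b^P-1$. □

**3.4 The logarithmic term.**

**Lemma 3.5.** *For every $\epsilon>0$, all sufficiently large $c$ and all $n\ge c^2$, we have $\mathrm{Rand}_\epsilon(n,c)=\Omega(c^2\log_c n)$.*

*Proof.* Let $b=\lfloor c\rfloor-1$, and let $X_0$ be a single point of weight $1$. Given $X_\ell$ of total weight $m$, form $X_{\ell+1}$ from $b^2$ copies of $X_\ell$ and a new *center* of weight $bm$. The center is at distance $s=4^\ell$ from all other points, and points in different copies are at distance $2s$. Each copy has diameter at most $s/2$, so this is a metric.

By induction, the expansion is at most $b+1$. For $r<s/2$, balls of radii $r$ and $2r$ lie in one copy or consist of the new center alone. For $s/2\le r<s$ and a point in a copy, their weights are $m$ and at most $(b+1)m$. In all other cases the smaller ball contains the new center, which carries a $1/(b+1)$ fraction of the total weight.

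Take $L=\lfloor\frac12\log_c n\rfloor$, so that $X_L$ has weight $(b^2+b)^L\le n$. Its points of weight $1$ correspond to words of length $L$ over $b^2$ letters. Choose a word $x$ uniformly, and use the query $f=\eta+d(x,\cdot)$ with $0<\eta<1/(1+\epsilon)$. The only correct answer is $x$.

A probe at a word reveals only the length of its common prefix with $x$. The answer at a center is determined by the answer at any word below it. So we may assume that all probes are words, and we count the output as one more probe.

Simulate a deterministic $k$-probe algorithm by *tests* of the form "is the first unconfirmed letter of $x$ equal to this letter?", never repeating a test. Each probe causes at most one failed test. A successful run therefore confirms all of $x$ with at most $k+1$ failures.

Extend the testing strategy so that it always confirms all of $x$. The numbers of failures at the $L$ positions are then independent and uniform on $\{0,\dots,b^2-1\}$. By symmetry, their sum is at least $L(b^2-1)/2$ with probability at least $1/2$. So success probability $2/3$ requires $k+1\ge L(b^2-1)/2$. Averaging extends this to randomized algorithms. □

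*Proof of Theorem 1.1.* Lemma 3.5 gives the first term of each lower bound. When $\theta(\epsilon)=2$, it gives the second term as well. For regular $\epsilon$, apply Theorem 2.1 with $\theta(\epsilon)$, and also Theorem 3.1 if $\theta(\epsilon)>2$.

For general $\epsilon$, choose a rational $\theta_2\in(\theta(\epsilon),\theta(\epsilon)+\gamma)$. Then $\Phi(\theta_2)<\bar\epsilon$, and Theorem 2.1 gives the upper bound. If $\theta(\epsilon)>2$, choose a rational $\theta_1>2$ in $(\theta(\epsilon)-\gamma,\theta(\epsilon))$. Then $\bar\epsilon<\Phi(\theta_1)<\Phi(\theta_1^-)$, and Theorem 3.1 gives the lower bound. □

## References

[AMVX26] S. Arya, D. M. Mount, A. Vigneron, and J. Xia. Space-time tradeoffs for proximity searching in doubling spaces. arXiv:2611.36466, 2026. Preliminary version in ESA 2008.

[BKL06] A. Beygelzimer, S. Kakade, and J. Langford. Cover trees for nearest neighbor. In *ICML*, 2006.

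[CG06] R. Cole and L.-A. Gottlieb. Searching dynamic point sets in spaces with bounded doubling dimension. In *STOC*, 2006.

[EK23] Y. Elkin and V. Kurlin. A new near-linear time algorithm for $k$-nearest neighbor search using a compressed cover tree. In *ICML*, 2023. arXiv:2111.15478.

[GKL03] A. Gupta, R. Krauthgamer, and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. In *FOCS*, 2003.

[HM06] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 35(5), 2006.

[KL04] R. Krauthgamer and J. R. Lee. Navigating nets: Simple algorithms for proximity search. In *SODA*, 2004.

[KL05] R. Krauthgamer and J. R. Lee. The black-box complexity of nearest-neighbor search. *Theoret. Comput. Sci.*, 348, 2005.

[KN19] M. Kerber and A. Nigmetov. Metric spaces with expensive distances. arXiv:1901.08805, 2019.

[KR02] D. Karger and M. Ruhl. Finding nearest neighbors in growth-restricted metrics. In *STOC*, 2002.

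[LN21] M. Laurent and A. Nogueira. Dynamics of 2-interval piecewise affine maps and Hecke–Mahler series. *J. Mod. Dyn.*, 17, 2021. arXiv:1907.08655.

[Vid86] E. Vidal Ruiz. An algorithm for finding nearest neighbours in (approximately) constant average time. *Pattern Recognition Letters*, 4, 1986.

## A Appendix

*Proof of Theorem 1.3.* Let $c=2^{\dim_{\rm KR}(S)}\ge2$. Given a ball $B(x,2r)$, let $Y$ be an $(r/3)$-net of it, so that $|Y|\le c^5$. Since $4r+2r/3\le8\cdot(2r/3)$, Lemma 1.4(2) applies with diameter $4r$, radius $2r/3$ and $\kappa=c^3$. It gives $O(c^3\log c)$ points such that every point of $Y$ is within $2r/3$ of one of them. The balls of radius $r$ about these points cover $B(x,2r)$. This proves the inequality.

*The example.* Let $b=2^j$ with $j\ge2$. Form a graph on $V=\mathbb F_2^j\setminus\{0\}$ by joining distinct vectors whose inner product is $1$. Every closed neighborhood has at least $b/2$ vertices. A dominating set $Z$ must contain every nonzero vector orthogonal to all of $Z$. Hence $|Z|\ge2^{j-|Z|}-1$, which forces $|Z|\ge j/2$.

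Define a metric on the set of *sites* $\{1,\dots,b\}^3\times V$. Two sites are at distance $64$, $32$ or $16$ if they first differ in coordinate $1$, $2$ or $3$, respectively. Sites that differ only in $V$ are at distance $8$ if they are adjacent in the graph, and $16$ otherwise.

At each site place a *light* point of weight $1$ and a *heavy* point of weight $b$, at distance $4$ from each other. Points at different sites inherit the distance between the sites, except that distances of $64$ between two light points are lowered to $60$. The triangle inequality survives, because a two-step path that changes the first coordinate has length at least $60+4$.

Now add a point $x$ of weight $b^3$, at distance $30$ from the light points and $34$ from the heavy points. Add also a point $x'$ of weight $b^4$, at distance $16$ from $x$ and $32$ from all other points. Each addition satisfies (3.1), so the result is a metric.

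*Its expansion.* Consider a ball about a light or heavy point. Its weight is $1$ or $b$ for radii below $4$. It is $\Theta(b^i)$ for radii in $[2^{i+1},2^{i+2})$, where $1\le i\le4$, and $\Theta(b^5)$ for radii at least $64$. A ball about $x$ has weight $b^3$ for radii below $16$, and $\Theta(b^4)$ for radii in $[16,34)$. Every ball about $x'$ has weight at least $b^4$. Since the total weight is $\Theta(b^5)$, the expansion is $O(b)$.

*Its doubling dimension.* The ball $B(x,30)$ contains every light point. The light points in a ball of radius $15$ agree in their first three coordinates, and their last coordinates lie in one closed neighborhood of the graph. So covering $B(x,30)$ takes at least $b^3j/2$ balls of radius $15$.

Removing the weights as in Section 3 preserves both estimates. We obtain a metric $S$ with $\dim_{\rm KR}(S)\le j+O(1)$ and $\dim(S)\ge3j+\log_2j-1$. By the inequality already proved, $\dim_{\rm KR}(S)$ tends to infinity with $j$, and equality holds up to an additive constant. □
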